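**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Rigidity and Ergodic Theorem for Pseudomonotone Generalized Variational Inequalities in $R^n$

The one-step projection method is known to fail on a rigid rotation. We prove that, with diminishing steps, it fails in no other way on a solvable generalized variational inequality in $R^n$ whose mapping is pseudomonotone and upper semicontinuous with compact convex values. If the stepsizes have infinite sum and the unprojected steps are square summable, then the cluster points form the closure of one orbit of a rigid rotation, possibly a single point, and the center of this set is a solution. The same holds for the continuous-time dynamics. It also holds almost surely under unbiased noise of bounded variance, for deterministic square-summable stepsizes with infinite sum and mappings of at most linear growth. Ergodic theorems follow. In particular, if the mapping is continuous and there is no noise, then either the iterates or their means weighted by step length converge to a solution.

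## 1. Introduction

Consider a nonempty closed convex set $X\subset R^n$ and a multivalued mapping $F:X\to 2^{R^n}$ with nonempty values. The generalized variational inequality (GVI) asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with

$$\langle \omega^*,x-x^*\rangle\ge 0,\quad \forall x\in X. \tag{1}$$

We write $X^*$ for the set of all such $x^*$. The problem models economic and traffic equilibria, in which $F$ is often pseudomonotone without being monotone.

The simplest method for (1) is the one-step iteration

$$x^{k+1}=P_X(x^k-\alpha_k\xi^k),\quad \xi^k\in F(x^k). \tag{2}$$

If $F$ is the quarter turn of the plane, it circles the solution forever. Two remedies are classical.

One remedy is to add a second step, as in Korpelevich's extragradient method [1]. Chen [2] extended the long-step variant of [3] to pseudomonotone GVI. That method assumes that $F$ is lower as well as upper semicontinuous, and it searches the sets $F(y)$ for suitable elements. Its author points out that it is hard to implement. Combined relaxation methods [4] avoid lower semicontinuity by means of an inner procedure. Stochastic extragradient methods for merely pseudomonotone mappings use Lipschitz continuity and growing batches [5].

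The other remedy is to keep (2) and average it. For monotone $F$, the continuous-time version of (2) is a semigroup of nonexpansive maps. Dafermos and Slemrod [6] showed that such a semigroup acts by isometries on its limit sets, so in $R^n$ the limiting motion is a rigid rotation. Baillon and Brézis [7] proved that time averages converge to a solution, and Bruck [8] did the same for the means $\sum\alpha_kx^k/\sum\alpha_k$.

These arguments do not apply to pseudomonotone mappings, since two trajectories can then move apart. The usual convergence results impose conditions that rule out circling altogether, such as paramonotonicity [9], its pseudomonotone analogues [10, 11], or strong pseudomonotonicity [12]. Without them, one has the contraction property toward solutions on which [2] rests. It places the cluster points on a sphere, but it is compatible with arbitrary motion on that sphere. This raises the question of what the second step has to correct. Can a pseudomonotone mapping make (2) follow a distorted cycle or a chaotic attractor?

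We show that it cannot. Assume that $X^*\neq\emptyset$ and that $F$ is pseudomonotone and upper semicontinuous with compact convex values. If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2\|\xi^k\|^2<\infty$, then the set of cluster points of (2) is

$$\operatorname{cl}\{c+e^{-\tau A}w:\tau\in R\}, \tag{3}$$

where $A$ is skew-symmetric, $w$ lies in the range of $A$, and $c\in X^*$. Bruck's means can miss $c$, but suitable means taken along the length of the path recover it. To our knowledge, these conclusions have not previously been obtained for general pseudomonotone mappings, even smooth single-valued ones.

The proof borrows the use of Chebyshev centers from fixed point theory [13] and the passage from iterates to trajectories from stochastic approximation [14]. The averaging of signs along lines is modeled on the kinetic formulation of unit vector fields [15]. Lemma 12 is a local, almost-everywhere relative of the classification in [16] of mappings $F$ for which both $F$ and $-F$ are pseudomonotone. The main new step is to show that any nontrivial limit set forces this two-sided property near its center.

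Section 2 collects definitions and known results. Section 3 proves the rigidity theorem and its consequences, and Section 4 discusses their limits.

## 2. Preliminaries

For a closed convex set $K$, let $P_K$ be the projection onto $K$, and let

$$N_K(x)=\{\eta:\langle\eta,y-x\rangle\le0,\ \forall y\in K\}$$

be the normal cone at $x\in K$. We use three standard facts.

**Lemma 1** (see [17]). *The map $P_K$ is nonexpansive, and $x-P_K(x)\in N_K(P_K(x))$. Hence, if $x\in K$, $\alpha>0$, $x^+=P_K(x-\alpha\xi)$, and $v=(x-x^+)/\alpha$, then*

$$v\in\xi+N_K(x^+),\qquad \|v\|^2\le\langle\xi,v\rangle. \tag{4}$$

**Lemma 2** (see [18]). *Let $V_k\ge0$ be adapted to a filtration $(\mathcal F_k)$, and let $b_k\ge0$ be summable constants. If $\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+b_k)V_k+b_k$, then $V_k$ almost surely has a finite limit.*

**Lemma 3** (fundamental theorem of projective geometry; see [19]). *Let $W$ be a real vector space of finite dimension at least three. Every bijection of its projective space that maps lines onto lines is induced by an invertible linear map of $W$.*

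**Definition 4.** The mapping $F$ is called

(i) pseudomonotone if, for $x,y\in X$, $u\in F(x)$, and $v\in F(y)$,

$$\langle u,y-x\rangle\ge0\implies\langle v,y-x\rangle\ge0; \tag{5}$$

(ii) upper semicontinuous if $\{x\in X:F(x)\subset V\}$ is open in $X$ for every open set $V$;

(iii) lower semicontinuous if $\{x\in X:F(x)\cap V\ne\emptyset\}$ is open in $X$ for every open set $V$;

(iv) continuous if (ii) and (iii) both hold.

Put $T=F+N_X$, so that $X^*=\{x:0\in T(x)\}$. If $F$ is pseudomonotone, then (5) holds for $u\in T(x)$ and $v\in T(y)$ as well. Exchanging $x$ and $y$ and taking the contrapositive gives

$$\langle u,y-x\rangle>0\implies\langle v,y-x\rangle>0,\qquad u\in T(x),\ v\in T(y). \tag{6}$$

Moreover, $\langle v,y-x^*\rangle\ge0$ for $x^*\in X^*$ and $v\in T(y)$.

**Definition 5.** A *trajectory* is a locally Lipschitz curve $\gamma$ in $X$ with $-\gamma'(t)\in T(\gamma(t))$ for almost every $t$. A nonempty compact set $M\subset X$ is *invariant* if each of its points lies on a trajectory $\gamma:R\to M$. It is *minimal* if it is invariant and has no proper invariant subset. The *limit set* $\Omega(z)$ of a curve $z$ is the set of its cluster points as $t\to+\infty$.

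A singleton $\{x\}$ is invariant exactly when $x\in X^*$. If a trajectory is differentiable at an interior time $t$ and $\eta\in N_X(\gamma(t))$, then $\langle\eta,\gamma(\cdot)\rangle$ is maximal at $t$, so $\langle\eta,\gamma'(t)\rangle=0$. Thus, for almost every $t$,

$$\|\gamma'(t)\|^2=-\langle u,\gamma'(t)\rangle\quad\text{for some }u\in F(\gamma(t)). \tag{7}$$

For a nonempty compact set $M$, define

$$d_M(x)=\min_{y\in M}\|x-y\|,\qquad R_M(x)=\max_{y\in M}\|x-y\|.$$

The strongly convex function $R_M^2$ has a unique minimizer, the *Chebyshev center* of $M$. It belongs to $\operatorname{conv}M$, because projecting onto that set does not increase $R_M$.

**Definition 6.** A *rotation torus* with center $c$ is a set of the form (3), where $A$ is skew-symmetric and $w$ is in the range of $A$. The case $w=0$ gives the single point $c$.

Such a set is a torus of dimension at most $n/2$. It lies on a sphere about $c$ and contains $c$ in its convex hull, so $c$ is its Chebyshev center.

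The following hypotheses are in force throughout Section 3. They are those of [2] with lower semicontinuity removed.

**Assumption 7.** The set $X\subset R^n$ is closed and convex, and

(i) $X^*\ne\emptyset$;

(ii) $F$ is pseudomonotone and upper semicontinuous on $X$, with nonempty compact convex values.

In particular, $F$ has closed graph and is bounded on bounded sets.

## 3. Main Results

The method under study uses one arbitrary element of $F(x^k)$ and one projection per iteration. We allow an error $\varepsilon^k$ in the evaluation.

*Algorithm 8.* Fix $x^0\in X$ and put $k=0$.

*Step 1.* Take any $\xi^k\in F(x^k)$ and a stepsize $\alpha_k>0$.

*Step 2.* Compute $x^{k+1}=P_X(x^k-\alpha_k(\xi^k+\varepsilon^k))$.

*Step 3.* Increase $k$ by one and return to Step 1.

We consider two regimes.

**(E) Exact evaluations.** Here $\varepsilon^k=0$, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2\|\xi^k\|^2<\infty$.

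**(N) Noisy evaluations.** The stepsizes are deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. For a filtration $(\mathcal F_k)$, the vectors $\xi^k$ and $\varepsilon^{k-1}$ are $\mathcal F_k$-measurable. There are constants $\sigma$ and $C$ such that

$$\mathbb E[\varepsilon^k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\varepsilon^k\|^2\mid\mathcal F_k]\le\sigma^2,\qquad \sup_{u\in F(x)}\|u\|\le C(1+\|x\|).$$

For example, $\alpha_k=1/((k+1)\max\{1,\|\xi^k\|\})$ always satisfies the stepsize conditions of (E), since (8) below keeps the iterates bounded.

We begin with compactness and existence of trajectories, following the usual argument for differential inclusions [17].

**Lemma 9.** *(i) Let $z_j$ be uniformly bounded and uniformly Lipschitz curves in $X$ whose domains eventually contain every compact subinterval of an interval $I$. Let $\epsilon_j\to0$. Suppose that, for almost every $t$,*

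$$-z_j'(t)\in F(p)+N_X(q)$$

*for some $p,q\in X$ within distance $\epsilon_j$ of $z_j(t)$. Then a subsequence converges locally uniformly on $I$ to a trajectory, and its derivatives converge weakly in $L^2_{\rm loc}$.*

*(ii) Every point of $X$ is the initial point of a trajectory on $[0,\infty)$.*

*Proof.* (i) The Arzelà–Ascoli theorem gives a subsequence with $z_j\to\gamma$ locally uniformly and $z_j'\to\gamma'$ weakly. The mappings $F$ and $N_X$ have closed graphs, and both summands in the inclusion are bounded. Hence, for almost every $t$, the distance from $-z_j'(t)$ to the closed convex set $T(\gamma(t))$ tends to zero. Mazur's lemma gives $-\gamma'(t)\in T(\gamma(t))$ almost everywhere.

(ii) Fix $x^*\in X^*$ and run (2) with a constant stepsize $h$. Then

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+h^2\|\xi^k\|^2.$$

Let $b>0$ bound $F$ on the ball of radius $\|x^0-x^*\|+1$ about $x^*$. The iterates stay in this ball as long as $kh\le1/(hb^2)$. Interpolate them linearly at the times $kh$, let $h\to0$, and apply (4) and part (i). $\square$

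The next lemma extends the contraction property from solutions to all invariant sets.

**Lemma 10.** *Let $M$ be invariant.*

*(i) If $x\in X$, $u\in T(x)$, and $y$ is a point of $M$ nearest to or farthest from $x$, then $\langle u,x-y\rangle\ge0$.*

*(ii) The functions $d_M$ and $R_M$ are nonincreasing along every trajectory.*

*(iii) The Chebyshev center of $M$ belongs to $X^*$.*

*Proof.* (i) Take a trajectory $\gamma:R\to M$ with $\gamma(0)=y$. If $\langle u,y-x\rangle>0$, then $\langle u,\gamma(t)-x\rangle>0$ for $t$ near zero. By (6), $\langle-\gamma'(t),\gamma(t)-x\rangle>0$ for almost every such $t$. Thus $\|\gamma(t)-x\|$ is strictly decreasing near zero, although it has an extremum there.

(ii) Let $z$ be a trajectory. For almost every $t_0$, both $z$ and the locally Lipschitz function $d_M(z)^2$ are differentiable at $t_0$, and $-z'(t_0)\in T(z(t_0))$. Let $y\in M$ be nearest to $z(t_0)$. The function $\|z(t)-y\|^2-d_M(z(t))^2$ is minimal at $t_0$. Therefore the derivative of $d_M(z)^2$ at $t_0$ equals $2\langle z'(t_0),z(t_0)-y\rangle$, which is nonpositive by (i). For $R_M$, use a farthest point in the same way.

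(iii) By (ii), a trajectory starting at the unique minimizer $c$ of $R_M$ is constant. One exists by Lemma 9, so $0\in T(c)$. $\square$

For a sequence generated by Algorithm 8, put $t_k=\sum_{i<k}\alpha_i$. Its *interpolant* is the piecewise linear curve $z$ with $z(t_k)=x^k$.

**Lemma 11.** *Let $z$ be a trajectory on $[0,\infty)$, or the interpolant in regime (E) or (N). The following statements hold, almost surely in regime (N).*

*(i) For every invariant set $M$, the function $d_M(z(t))$ has a finite limit.*

*(ii) Whenever $s_j\to\infty$, a subsequence of $z(s_j+\cdot)$ converges locally uniformly on $R$ to a trajectory in $\Omega(z)$.*

*(iii) The set $\Omega(z)$ is minimal.*

*In both regimes $x^{k+1}-x^k\to0$, so $\Omega(z)$ is the set of cluster points of $\{x^k\}$.*

*Proof.* First, (i) and (ii) imply (iii). Taking $M=\{x^*\}$ in (i) shows that $z$ is bounded, and then $\Omega(z)$ is invariant by (ii). If $M\subset\Omega(z)$ is invariant, the limit in (i) is zero, so $M=\Omega(z)$.

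For a trajectory, (i) follows from Lemma 10. By (7) its speed is bounded, so (ii) follows from Lemma 9.

In regime (E), let $y\in M$ be nearest to $x^k$. Lemmas 1 and 10 give

$$d_M(x^{k+1})^2\le\|x^k-\alpha_k\xi^k-y\|^2\le d_M(x^k)^2+\alpha_k^2\|\xi^k\|^2. \tag{8}$$

Hence $d_M(x^k)$ converges. In particular, $\{x^k\}$ and $\{\xi^k\}$ are bounded. Since $\|x^{k+1}-x^k\|\le\alpha_k\|\xi^k\|\to0$, statement (i) follows, and (ii) follows from (4) and Lemma 9.

In regime (N), the same calculation gives

$$\mathbb E[d_M(x^{k+1})^2\mid\mathcal F_k]\le d_M(x^k)^2+\alpha_k^2(\|\xi^k\|^2+\sigma^2).$$

By the growth bound and Lemma 2, $d_M(x^k)$ converges almost surely for each fixed $M$. The invariant sets form a separable space in the Hausdorff metric, and this metric bounds $|d_M-d_{M'}|$. Thus, almost surely, $d_M(x^k)$ converges for all invariant $M$ simultaneously, and $\{x^k\}$ and $\{\xi^k\}$ are bounded.

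To remove the noise, choose indices $j_l$ with $\sum_{i\ge j_l}\alpha_i^2\le8^{-l}$, and define

$$x_l^{j_l}=x^{j_l},\qquad x_l^{k+1}=P_X(x_l^k-\alpha_k\xi^k),\quad k\ge j_l.$$

By nonexpansiveness, $\|x^k-x_l^k\|^2+\sigma^2\sum_{i\ge k}\alpha_i^2$ is a nonnegative supermartingale for $k\ge j_l$. The maximal inequality yields

$$\mathbb P\Big(\sup_{k\ge j_l}\|x^k-x_l^k\|>2^{-l}\Big)\le\sigma^2 2^{-l}.$$

By the Borel–Cantelli lemma, the supremum is almost surely at most $2^{-l}$ for all large $l$. This gives $x^{k+1}-x^k\to0$, and hence (i).

Finally, let $s_j\to\infty$. Choose $l=l(j)\to\infty$ so slowly that $s_j-t_{j_l}\to\infty$. Lemma 9 applies to the interpolants of $\{x_l^k\}$ shifted by $s_j$. These curves are within $2^{-l}$ of $z(s_j+\cdot)$, which proves (ii). $\square$

It remains to determine the minimal sets. The following lemma, which does not involve $F$, will produce the matrix $A$. We use the convention $\operatorname{sgn}0=0$.

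**Lemma 12.** *Let $B$ be an open ball about the origin in a Euclidean space $E$ of dimension at least two. Let $\nu$ be a measurable unit vector field on $B$. Suppose that $\langle\nu(x),x\rangle=0$ almost everywhere and that*

$$\operatorname{sgn}\langle\nu(x),y\rangle=-\operatorname{sgn}\langle\nu(y),x\rangle \tag{9}$$

*for almost every $(x,y)\in B\times B$. Then there is a nonzero skew-symmetric map $A$ with $\nu(x)=Ax/\|Ax\|$ almost everywhere.*

*Proof.* Call $y\in E$ *regular* if some unit vector $m(y)$ satisfies

$$\operatorname{sgn}\langle\nu(x),y\rangle=-\operatorname{sgn}\langle m(y),x\rangle\quad\text{for almost every }x\in B. \tag{10}$$

This vector is unique. By (9), almost every $y\in B$ is regular, with $m(y)=\nu(y)$. Nonzero multiples of regular points are regular, with $m(\lambda y)=\operatorname{sgn}(\lambda)m(y)$. So almost every point of $E$ is regular. Define the subspaces

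$$N=\{y:\langle\nu(x),y\rangle=0\text{ for almost every }x\in B\},\qquad W=N^\perp.$$

Then $\nu(x)\in W$ almost everywhere.

We claim that $Z=\{x\in B:\langle\nu(x),y\rangle=0\}$ is a null set unless $y\in N$. Suppose it has positive measure. Choose a density point $p$ of $Z$ such that $p+jy$ is regular for every integer $j$ and $\langle m(p),p\rangle=0$. By (10), the linear forms given by $m(p+jy)$ and $m(p)$ have the same sign almost everywhere on $Z$. The second form vanishes at $p$. If the two unit vectors were different, the set where their signs differ would therefore have positive density at $p$. Hence $m(p+jy)=m(p)$ for all $j$. By (10) again, for almost every $x\in B$ the sign of $\langle\nu(x),p+jy\rangle$ does not depend on $j$. This forces $y\in N$ and proves the claim.

Now let $y\notin N$, and take regular points $y_j\to y$ such that $m(y_j)$ has a limit $\bar m$. For almost every $x$, both $\langle\nu(x),y\rangle$ and $\langle\bar m,x\rangle$ are nonzero, so we may pass to the limit in (10). Thus $y$ is regular and $m(y)=\bar m$. By uniqueness, $m$ is continuous on $E\setminus N$, and $m(y)=m(P_Wy)$. Density and homogeneity give, for all $x,y\notin N$,

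$$m(y)\in W,\qquad \langle m(y),y\rangle=0,\qquad \langle m(x),y\rangle\langle m(y),x\rangle\le0.$$

If $\langle m(x),y\rangle\ne0$, the last inequality shows that the nonzero linear form $\langle m(y),\cdot\rangle$ does not change sign near $x$. It therefore does not vanish at $x$. Consequently,

$$\langle m(x),y\rangle=0\iff\langle m(y),x\rangle=0,\qquad x,y\in W\setminus\{0\}. \tag{11}$$

On the unit sphere of $W$, the map $m$ is a continuous unit tangent field, so $\dim W\ge2$. If $\dim W=2$, it is a quarter turn, which we take as $A$.

Suppose that $\dim W\ge3$. The homotopy $y\cos s+m(y)\sin s$ joins $m$ to the identity, so $m$ maps the sphere onto itself. If $m(y)=\pm m(y')$, then (11) and surjectivity give $y^\perp=(y')^\perp$ in $W$. Hence $m$ induces a bijection of the projective space of $W$. By (11), it maps the hyperplane $m(y)^\perp$ onto $y^\perp$, so it permutes the hyperplanes. A line is the intersection of the hyperplanes through two of its points, so lines are mapped onto lines. Lemma 3 gives an invertible map $A$ of $W$ with $m(y)=\pm Ay/\|Ay\|$. The sign is constant by continuity, and we absorb it into $A$. Since $\langle Ay,y\rangle=0$, the map $A$ is skew-symmetric.

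In both cases, extend $A$ by zero on $N$. $\square$

We can now prove the rigidity theorem.

**Theorem 13.** *Under Assumption 7, every minimal set $M$ is a rotation torus whose center $c$ belongs to $X^*$. If $M\ne\{c\}$, the matrix $A$ in (3) can be chosen with range $E=\operatorname{span}(M-c)$ and with the following properties.*

*(i) Every trajectory $\gamma:R\to M$ has the form*

$$\gamma(t)=c+e^{-\tau(t)A}(\gamma(0)-c), \tag{12}$$

*where $\tau$ is Lipschitz and strictly increasing, $\tau(0)=0$, and $\tau(t)\to\infty$ as $t\to\infty$.*

*(ii) There is an open ball $B$ of $E$ about the origin such that $c+B\subset X$ and $P_Eu$ is a positive multiple of $Ax$ for all $x\in B\setminus\{0\}$ and $u\in F(c+x)$.*

*Proof.* Let $c$ be the Chebyshev center of $M$. It is a solution by Lemma 10. We may assume that $c=0$ and $M\ne\{0\}$, so that $M$ is not a singleton.

*Step 1: reduction to the convex hull.* Put $K=\operatorname{conv}M$. Since $0\in K$, the affine hull of $M$ is $E$. Consider the reduced GVI in the space $E$, with feasible set $K$ and mapping $P_EF$. It satisfies Assumption 7 and has $0$ as a solution. Projecting the differential inclusion onto $E$ shows that each original trajectory in $M$ is a trajectory of the reduced problem. Thus $M$ is invariant for that problem too.

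By Lemma 11 and minimality, every original trajectory $\gamma:R\to M$ has $\Omega(\gamma)=M$. The distance from $\gamma(t)$ to any solution $\hat x$ of the reduced problem is nonincreasing, so $M$ lies on a sphere about $\hat x$. In particular, $M$ lies on a sphere of radius $\rho>0$ about $0$. Comparing the two spheres shows that $\langle\hat x,\cdot\rangle$ is constant on $M$, and hence on $E$. So $0$ is the only solution of the reduced problem. Also $\dim E\ge2$, since $\gamma$ is a nonconstant curve on a sphere.

From now on we work in $E$. Let $h(x)=\max_{y\in M}\langle x,y\rangle$. Then $0\le h(x)\le\rho\|x\|$, and

$$d_M(x)^2=\rho^2+\|x\|^2-2h(x),\qquad R_M(x)^2=\rho^2+\|x\|^2+2h(-x). \tag{13}$$

*Step 2: the origin is interior to $K$.* Suppose that it is not. The closed cone $\mathcal C$ generated by $K$ then lies in a halfspace. Choose a closed ball in $K$ with center $a$ and radius $r>0$. Since $a$ is interior to $\mathcal C$, we have $-a\notin\mathcal C$. The vector $\theta=a+P_{\mathcal C}(-a)$ is nonzero and belongs to $\mathcal C$. By Lemma 1, $\langle\theta,\cdot\rangle\ge0$ on $\mathcal C$. Hence $h(-\theta)=0$ and $h(\theta)>0$.

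Choose $x_j=\lambda_j\theta_j\in K$ with $\lambda_j\downarrow0$ and $\theta_j\to\theta$. Let $z_j$ be a trajectory of the reduced problem starting at $x_j$. Lemma 10(ii) and (13) give, for all $t\ge0$,

$$
\begin{aligned}
h(z_j(t))&\ge h(x_j)-\tfrac12\|x_j\|^2=\lambda_jh(\theta)+o(\lambda_j),\\
h(-z_j(t))&\le h(-x_j)+\tfrac12\|x_j\|^2=o(\lambda_j).
\end{aligned}
$$

The choice of the ball gives $h(-x)\ge r\|x\|-\langle a,x\rangle$. Therefore

$$\langle a,z_j(t)\rangle\ge\frac r\rho h(z_j(t))-h(-z_j(t))\ge\frac r\rho\lambda_jh(\theta)+o(\lambda_j).$$

For large $j$, the right side is a positive number independent of $t$. The convex hull of the invariant set $\Omega(z_j)$ then misses the origin. By Lemma 10(iii), its Chebyshev center is a nonzero solution of the reduced problem. This contradicts Step 1.

*Step 3: signs are constant along lines near the origin.* Choose $\kappa>0$ such that $K$ contains the closed ball of radius $\kappa$ about $0$. Then $h(x)\ge\kappa\|x\|$, and (13) gives $d_M(x)^2\le\rho^2-\kappa\|x\|$ for $\|x\|\le\kappa$. Define

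$$\varphi(x)=\max\{d_M(x)^2-\rho^2+\kappa^2/2,\ 0\}\quad\text{for }\|x\|\le\kappa,$$

and put $\varphi=0$ elsewhere. This function is Lipschitz and vanishes for $\|x\|\ge\kappa/2$. It is positive on an open ball $B$ about $0$, of radius $\beta$, say.

By Step 1, $0\notin P_EF(x)$ for $x\in K\setminus\{0\}$. Take a Borel selection of $P_EF$ and normalize it to a unit vector field $\nu$ on $K\setminus\{0\}$. Wherever $\varphi$ is differentiable, its gradient is either zero or $2(x-y)$, with $y\in M$ nearest to $x$. Lemma 10(i) therefore gives

$$\int\langle\nu,\nabla\varphi\rangle\,dx\ge0. \tag{14}$$

For a unit vector $e$, put $\chi_e(x)=\operatorname{sgn}\langle\nu(x),e\rangle$. By (5) and (6), $\chi_e$ is nondecreasing along every chord of $K$ that has direction $e$ and misses the origin. On such a chord, integration by parts gives

$$\int\chi_e(x+se)\,\frac{d}{ds}\varphi(x+se)\,ds=-\int\varphi\,d\chi_e\le0, \tag{15}$$

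where $d\chi_e$ is the nonnegative Stieltjes measure. Equality forces $\chi_e$ to be constant on the part of the chord in $B$.

By rotational symmetry, integration over the unit sphere gives $\int\operatorname{sgn}\langle\nu,e\rangle\,e\,de=c_E\nu$ for every unit vector $\nu$, with a constant $c_E>0$. Integrate the left side of (15) over all lines of direction $e$, and then over $e$. The result is

$$\iint\chi_e(x)\langle e,\nabla\varphi(x)\rangle\,dx\,de=c_E\int\langle\nu,\nabla\varphi\rangle\,dx. \tag{16}$$

By (14), equality must hold in (15) for almost every line. Using polar coordinates $y=x+se$, we obtain

$$\operatorname{sgn}\langle\nu(x),y-x\rangle=\operatorname{sgn}\langle\nu(y),y-x\rangle \tag{17}$$

for almost every $(x,y)\in B\times B$.

Now repeat (15) and (16) with $\max\{\beta^2-\|x\|^2,0\}$ in place of $\varphi$. Since $\chi_e$ is constant on almost every chord of $B$, this gives $\int_B\langle\nu(x),x\rangle\,dx=0$. The integrand is nonnegative because $0$ is a solution, so it vanishes almost everywhere. Thus (17) becomes (9). Lemma 12 provides a nonzero skew-symmetric map $A$ of $E$ with

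$$\nu(x)=Ax/\|Ax\|\quad\text{for almost every }x\in B. \tag{18}$$

*Step 4: from the center back to $M$.* Let $\gamma:R\to M$ be an original trajectory. For almost every $t$, the vectors $y=\gamma(t)$ and $v=-\gamma'(t)$ satisfy $v\in T(y)$ and $\langle v,y\rangle=0$. Let $x\in B$ satisfy (18) and $\langle Ay,x\rangle<0$. Then

$$\langle Ax,y-x\rangle=-\langle Ay,x\rangle>0.$$

By (6), $\langle v,y-x\rangle>0$, that is, $\langle v,x\rangle<0$. If $Ay\ne0$, this holds for almost every $x$ in a half ball, so $v$ is a positive multiple of $Ay$. It follows that $\|A\gamma\|^2$ has zero derivative almost everywhere and is constant.

Since $M$ spans $E$, we can choose $\gamma$ with $A\gamma(0)\ne0$. Then $\gamma'=-\lambda(t)A\gamma$, where $\lambda$ is bounded and almost everywhere positive. This gives (12) with $\tau(t)=\int_0^t\lambda$. Since $\Omega(\gamma)=M$ is not a singleton, $\tau(t)\to\infty$. A one-parameter orthogonal group returns arbitrarily close to the identity at arbitrarily large times. Hence

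$$M=\operatorname{cl}\{e^{-\tau A}\gamma(0):\tau\in R\}.$$

If $q\in E$ and $Aq=0$, then $\langle q,\cdot\rangle$ is constant on $M$, so $q=0$. Thus $A$ is invertible on $E$, and the argument applies to every trajectory in $M$. Extending $A$ by zero on $E^\perp$ proves (3) and (i).

Finally, let $x\in B\setminus\{0\}$ and $u\in F(x)$. Skew-symmetry gives $\langle Ay,x-y\rangle=\langle Ax,x-y\rangle$. By (18) and (6), for almost every $y\in B$,

$$\langle Ax,x-y\rangle>0\implies\langle u,x-y\rangle>0.$$

As $x$ is interior to $B$, the vector $P_Eu$ is a positive multiple of $Ax$. This proves (ii). $\square$

Lemma 11 and Theorem 13 together give the description of the algorithm.

**Theorem 14.** *Suppose that Assumption 7 holds. In regime (E), and almost surely in regime (N), the set of cluster points of Algorithm 8 is a rotation torus whose center $c$ solves (1). The same is true of the limit set of every trajectory on $[0,\infty)$.*

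*In each case, either there is convergence to $c$, or $F$ has the form described in Theorem 13(ii) on a ball of positive even dimension centered at $c$.*

Thus convergence can fail only if the tangential part of $F$ on such a ball is exactly a skew-symmetric linear field, up to positive factors. Those factors change the speed of rotation, which is why Bruck's weights are unsuitable.

**Example 15.** Let $X=R^2$ and $F(x)=(2+\tanh x_1)Jx$, where $J$ is the quarter turn. This mapping is pseudomonotone, and $X^*=\{0\}$. Run (2) with $\alpha_k=1/(k+1)$ and $x^0\ne0$. The norms $\|x^k\|$ increase to a finite limit. Summing (2) shows that the partial sums of

$$\sum\alpha_k\,(2x_1^k+x_1^k\tanh x_1^k)$$

are bounded. The polar angle moves in a fixed sense, by an amount between $\arctan\alpha_k$ and $3\alpha_k$ at step $k$. Hence the $\alpha_k$-weighted means of $x_1^k\tanh x_1^k$ have a positive lower limit. So $\sum\alpha_kx^k/\sum\alpha_k$ does not converge to the solution.

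Averaging by length corrects this. Part (i) of the next theorem covers the mappings considered in [2]. Part (ii) also allows jumps and noise.

**Theorem 16.** *Suppose that Assumption 7 holds, and let $c\in X^*$ be the center given by Theorem 14.*

*(i) In regime (E), let $F$ be continuous and put $\ell_k=\|x^{k+1}-x^k\|$. Then either $x^k\to c$, or $\sum\ell_k=\infty$ and*

$$\frac{\sum_{k\le m}\ell_kx^k}{\sum_{k\le m}\ell_k}\longrightarrow c. \tag{19}$$

*(ii) For $\delta>0$, put $k_0=0$, and let $k_{j+1}$ be the first $k>k_j$ with $\|x^k-x^{k_j}\|>\delta$. In regime (E), and almost surely in regime (N), the following holds for all $\delta$ outside a countable set that depends on the sequence. Either there is a last index $k_j$, and $\|x^{k_j}-c\|\le\delta$, or*

$$\frac1m\sum_{j<m}x^{k_j}\longrightarrow c. \tag{20}$$

*Proof.* Let $M$ be the set of cluster points.

(i) Assume that $M\ne\{c\}$. We first reduce to a single-valued mapping. Projecting $F$ onto the subspace parallel to the affine hull of $X$ changes neither the iterates nor $X^*$. So we may assume that $X$ has interior points.

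If $F(x)$ contained two nonzero vectors $u,u'$ with different directions, some $d$ would satisfy $\langle u,d\rangle>0>\langle u',d\rangle$. By lower semicontinuity, we could take $x$ to be interior, and $F(x+sd)$ would contain a vector $v$ with $\langle v,d\rangle<0$ for small $s>0$. This contradicts (5). So each $F(x)$ lies on a ray from the origin.

The element $f(x)$ of least norm in $F(x)$ therefore defines a continuous pseudomonotone mapping with the same solution set. No cluster point is a solution, since otherwise Lemma 11(i) would give convergence. Hence, for large $k$, we have $f(x^k)\ne0$ and $\xi^k=\lambda_kf(x^k)$ with $\lambda_k\ge1$. The stepsizes $\alpha_k\lambda_k$ satisfy (E) for $f$. We may thus assume that $F=f$.

Let $z$ be the interpolant, take $A$ and $E$ from Theorem 13, and let $b>0$ be the constant value of $\|A(y-c)\|$ on $M$. Given $s_j\to\infty$, pass to a subsequence such that $z_j=z(s_j+\cdot)$ converges to a trajectory $\gamma$ in $M$. The derivatives converge weakly. By (4), continuity of $f$, and (7),

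$$\limsup_j\int_0^1\|z_j'\|^2\le-\int_0^1\langle f(\gamma),\gamma'\rangle=\int_0^1\|\gamma'\|^2.$$

So $z_j'\to\gamma'$ strongly in $L^2(0,1)$. By (12), $b\gamma'+\|\gamma'\|A(\gamma-c)=0$ almost everywhere, and $\int_0^1\|\gamma'\|>0$. Since $\{s_j\}$ was arbitrary,

$$\lim_{s\to\infty}\int_s^{s+1}\big\|bz'+\|z'\|A(z-c)\big\|=0,\qquad \liminf_{s\to\infty}\int_s^{s+1}\|z'\|>0.$$

Thus the length of $z$ on $[0,t]$ grows at least linearly, while

$$A\int_0^t\|z'\|(z-c)=-b\,(z(t)-z(0))+o(t)=o(t).$$

The map $A$ is invertible on $E$, and the component of $z(t)-c$ in $E^\perp$ tends to zero. Hence the mean of $z$ with respect to arc length converges to $c$. Since $\ell_k\to0$, this gives (19).

(ii) If there is a last index $k_j$, the closed ball of radius $\delta$ about $x^{k_j}$ contains $M$, and hence $c$. Otherwise $\operatorname{diam}M\ge\delta$. The function

$$g(\tau)=\|(e^{-\tau A}-I)(y-c)\|^2$$

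is then independent of $y\in M$. It is even, analytic, and nonconstant, with $\sup g=(\operatorname{diam}M)^2$. Exclude those $\delta$ for which $\delta^2$ equals $\sup g$, a critical value of $g$, or a value $g(\tau)$ such that $I-e^{-\tau A}$ is singular on $E$. These form a countable set.

For any other $\delta\le\operatorname{diam}M$, let $\tau_\delta$ be the least positive root of $g(\tau)=\delta^2$, and put $Q=e^{-\tau_\delta A}$. Then $g'(\tau_\delta)>0$, and $I-Q$ is invertible on $E$. We claim that

$$x^{k_{j+1}}-c-Q(x^{k_j}-c)\longrightarrow0. \tag{21}$$

Every subsequence has a further subsequence along which $z(t_{k_j}+\cdot)$ converges to a trajectory $\gamma$ of the form (12). Let $\tau(t^*)=\tau_\delta$. The distance $\|\gamma(t)-\gamma(0)\|$ is less than $\delta$ on $[0,t^*)$ and greater than $\delta$ just after $t^*$. Hence the first exit time of $z(t_{k_j}+\cdot)$ from the closed ball of radius $\delta$ about $x^{k_j}$ tends to $t^*$. By convexity of the ball, this exit occurs on the segment ending at $x^{k_{j+1}}$, whose length tends to zero. Thus $x^{k_{j+1}}\to\gamma(t^*)=c+Q(\gamma(0)-c)$, which proves (21).

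Let $\bar x^m$ be the mean in (20). Averaging (21) gives $(I-Q)(\bar x^m-c)\to0$. The component of $\bar x^m-c$ in $E^\perp$ also tends to zero, so $\bar x^m\to c$. $\square$

Two trajectories may separate when they are compared at equal times. The last theorem shows that they do not separate after a change of time, a notion familiar from transverse contraction of smooth systems [20]. As a result, the center depends only on the initial point.

**Theorem 17.** *Under Assumption 7, let $x(\cdot)$ and $y(\cdot)$ be trajectories on $[0,\infty)$. There are nondecreasing functions $s,t:[0,\infty)\to[0,\infty)$ with $s(r)+t(r)=r$ such that $\|x(s(r))-y(t(r))\|$ is nonincreasing. Moreover, the centers $c$ and $c'$ of the two limit sets satisfy*

$$\|c-c'\|\le\|x(0)-y(0)\|. \tag{22}$$

*Thus $x(0)\mapsto c$ is a well-defined nonexpansive retraction of $X$ onto $X^*$.*

*Proof.* Fix $\epsilon>0$, and consider $D=\|x(s)-y(t)\|^2$ at any pair of times $(s,t)$. If some $u\in F(x(s))$ has $\langle u,y(t)-x(s)\rangle>0$, then advancing $t$ alone for a short time decreases $D$, as in Lemma 10(i). Otherwise, $\langle u,x(s)-y(t)\rangle\ge0$ for all $u\in F(x(s))$. Upper semicontinuity then gives

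$$\langle u',x(s')-y(t)\rangle\ge-\epsilon/2$$

for all $s'$ near $s$ and $u'\in T(x(s'))$. So advancing $s$ alone for a short time increases $D$ at rate at most $\epsilon$.

Consequently, any pair of nonnegative nondecreasing functions on $[0,r_0]$, with $s(r)+t(r)=r$ and $D-\epsilon r$ nonincreasing, can be extended beyond $r_0$. Such functions are $1$-Lipschitz. By the Arzelà–Ascoli theorem, the set of attainable $r_0$ is closed, so it is $[0,\infty)$. Letting $r_0\to\infty$ and $\epsilon\to0$ along a diagonal subsequence proves the first assertion.

Let $M$ and $M'$ be the two limit sets. By symmetry we may assume that $s(r)\to\infty$. Then $\limsup_r d_M(y(t(r)))\le\|x(0)-y(0)\|$. Since $d_M(y(\cdot))$ is nonincreasing, there are $p\in M$ and $p'\in M'$ with $\|p-p'\|\le\|x(0)-y(0)\|$.

By Lemma 11(i), $M$ lies on a sphere about $c$ and on a sphere about $c'$. As $c\in\operatorname{conv}M$, it follows that $p-c$ is orthogonal to $c-c'$. Likewise, $p'-c'$ is orthogonal to $c-c'$. Hence $\|c-c'\|\le\|p-p'\|$, which proves (22). A trajectory starting in $X^*$ is constant by Lemma 10(ii), so the map is a retraction. $\square$

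## 4. Discussion

For solvable pseudomonotone GVI in $R^n$, with upper semicontinuous mappings and compact convex values, the limit sets of trajectories are exactly those of the monotone theory. Indeed, every rotation torus arises from $F(x)=A(x-c)$. The one-step method in regimes (E) and (N) has limit sets of the same kind, without lower semicontinuity, a line search, or any search inside $F(x)$.

The inequality $\langle u,x-x^*\rangle\ge0$ for $u\in F(x)$, which is the only consequence of pseudomonotonicity used in [2], would not suffice. If $Y$ is any smooth tangent field on the unit sphere, then $F(x)=\|x\|Y(x/\|x\|)$, with $F(0)=0$, satisfies it with $x^*=0$. Its trajectories on the sphere are those of $-Y$.

The results give no rate of convergence, and (19) is proved only for continuous mappings with exact evaluations. The proof uses finite dimension, through compactness and through integration over lines. Whether the ergodic theorem holds in Hilbert space is left open.
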